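# Turnpike integers and taboo discount factors for random deterministic decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The turnpike integer $N(\alpha)$ is the horizon from which finite horizon planning always gives a first decision that is optimal over the infinite horizon. It is known to be unbounded near certain taboo discount factors. We determine the size of $N(\alpha)$ and the number of taboo discount factors for a random problem. Transitions are deterministic, each of $k\ge2$ actions leads to a new state, and the rewards are independent standard normal variables known to the planner. At a given initial state, as $\varepsilon=1-\alpha\to0$, we prove that $N(\alpha)=\varepsilon^{-1}(\log\log(1/\varepsilon)+O(1))$ in probability. The number of taboo discount factors below $\alpha$ has exact order $\varepsilon^{-1/6}$, in probability and in mean. Almost surely, no state has a Blackwell optimal action. The two laws in probability carry over to random finite deterministic problems when the number of states tends to infinity first.

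*Key words:* Markov decision processes, planning horizons, discount factor, Blackwell optimality, branching random walk

## 1. Introduction.

A rolling horizon procedure solves an $n$-period problem and implements its first decision. Shapiro (1968) justified this practice for finite Markov decision processes (MDPs). For each discount factor $\alpha<1$ there is a *turnpike integer* $N(\alpha)$ from which onward that decision is optimal over the infinite horizon.

Lewis and Paul (2019) regarded $N$ as a function of $\alpha$ and found that it can be unbounded near the points where the optimal policy changes. They called such discount factors *taboo*, and warned against choosing a horizon from a point estimate of $\alpha$. Feinberg and He (2025) gave further properties of this function and upper bounds for it.

This work raises two quantitative questions. How long must the horizon be in a typical problem? And how accurately must the discount factor be known, that is, how densely are the taboo points spread? Worst-case analysis says little here, since $N(\alpha)$ cannot be bounded by $\alpha$ and the size of the problem alone (Feinberg and Huang (2014)). Results that rest on ergodicity of the optimal chain, such as those of Mustafin et al. (2024), do not apply to deterministic dynamics.

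We answer both questions for a deterministic problem in which each of $k\ge2$ actions leads to a new state and the rewards are independent standard normal variables. This is what a large random deterministic MDP looks like from one of its states. Writing $\varepsilon=1-\alpha$, we prove the following for a given initial state.

- The turnpike integer obeys an iterated logarithm law: $\varepsilon N(\alpha)-\log\log(1/\varepsilon)$ is bounded in probability as $\alpha\uparrow1$.
- The taboo points have mean density of order $\varepsilon^{-7/6}$. Their number in $[0,\alpha]$ has order $\varepsilon^{-1/6}$ in probability.
- Almost surely there is no Blackwell interval: the optimal action changes infinitely often as $\alpha\uparrow1$.

Thus no fixed multiple of the customary effective horizon $1/\varepsilon$ is long enough, while the usual contraction estimate $\varepsilon^{-1}\log(1/\varepsilon)$ is too long. Moreover, the mean spacing of taboo points is a vanishing fraction, of order $\varepsilon^{1/6}$, of the interest rate.

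Madani (2002) studied value iteration experimentally on random graphs of this kind. Loff and Skomra (2024) bounded the Blackwell threshold of finite deterministic problems with random rewards. To our knowledge, neither of the two laws above was previously known.

Section 2 describes the model and the tools that we borrow. In Section 3.1 we analyze the value of the current state along the optimal path, which turns out to be a reversible Markov chain. Sections 3.2 and 3.3 deduce the laws for turnpike integers and taboo points. Section 4 treats the Blackwell interval and finite problems, and Section 5 concludes.

## 2. Background and Preliminaries.

Fix $k\ge2$. The states are the finite words over $\{1,\dots,k\}$, and the initial state is the empty word $\emptyset$, called the root. Action $a$ in state $x$ earns $r(x,a)$ and leads to $xa$. The rewards are independent standard normal variables, drawn once and known to the decision-maker. With $v_{0,\alpha}=0$, the optimal values satisfy

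$$v_{n+1,\alpha}(x)=\max_a\{r(x,a)+\alpha v_{n,\alpha}(xa)\},\qquad v_\alpha(x)=\max_a\{r(x,a)+\alpha v_\alpha(xa)\}.\tag{1}$$

*Level* $t$ consists of the rewards at words of length $t$. The largest absolute reward $\hat r_t$ on that level has mean $O(\sqrt{t+1})$. Hence, almost surely, $v_\alpha(x)$ is finite and locally Lipschitz in $\alpha\in[0,1)$, with integrable Lipschitz constants, and $v_{n,\alpha}(x)\to v_\alpha(x)$ locally uniformly.

DEFINITION 1. Let $F^n(\alpha)$ and $F^\infty(\alpha)$ be the sets of optimal first actions at the root for horizons $n$ and $\infty$. The **turnpike integer** $N(\alpha)$ is the least $N\ge1$ such that $F^n(\alpha)\subseteq F^\infty(\alpha)$ for all $n\ge N$.

DEFINITION 2. A discount factor is **taboo** if $N$ is unbounded on each of its neighborhoods. It is a **break point** if exactly two actions are optimal there, one being uniquely optimal just to its left and the other just to its right. We write $B(\alpha)$ for the number of taboo points in $[0,\alpha]$.

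REMARK 1. These definitions concern one initial state. In a finite MDP, the turnpike integer of Lewis and Paul (2019) is the maximum of ours over all states.

Throughout,
$$\varepsilon=1-\alpha,\qquad L=\varepsilon^{-1/3},\qquad \Lambda=\log(1/\varepsilon),\qquad \bar c=\sqrt{2\log k}.$$
Estimates are asserted for all sufficiently small $\varepsilon$. The positive constants $c,C$ may change from line to line. They depend only on $k$ and on any displayed subscripts. We write $\varphi$ for the standard normal density and $\le_{st}$ for stochastic order.

### 2.1. Branching random walks.

The value $v_\alpha(\emptyset)$ is the maximum of a discounted branching random walk (Athreya (1985), Aldous and Bandyopadhyay (2005)). For branching walks whose variance decreases over a time span $T$, the maximum has a correction of order $T^{1/3}$ (Fang and Zeitouni (2012), Mallein (2015), Maillard and Zeitouni (2016)). Our scale $L$ is the counterpart of that known scale.

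We also use the tightness argument of Dekking and Host (1991), and we exploit log-concavity, as Bachmann (2000) did. The mechanism behind Theorem 1 is related to the logarithmic fluctuations of the undiscounted maximum found by Hu and Shi (2009).

### 2.2. Log-concave distributions.

We use the following facts. See Bobkov (1999) and Saumard and Wellner (2014) for the first two, and Lewis and Thompson (1981) for the third.

**(F1)** Log-concavity is preserved by linear maps, independent sums and weak limits. A log-concave variable $X$ with standard deviation $s>0$ has a log-concave distribution function and a density bounded by $1/s$. Its hazard rate is at least $c/s$ to the right of the median. Also,
$$\mathbb P(|X-\mathbb EX|>ts)\le Ce^{-ct},\qquad \operatorname{Var}h(X)\le12s^2\,\mathbb E\,h'(X)^2 .$$

**(F2)** A variable is *strongly log-concave with parameter* $\tau$ if its density times $e^{x^2/(2\tau)}$ is log-concave. Its variance is then at most $\tau$. Parameters add under independent sums and are preserved by nondegenerate weak limits.

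**(F3)** A variable $X$ is *less dispersed* than $X'$ if the difference $q_{X'}-q_X$ of their quantile functions is non-decreasing. This implies $\operatorname{Var}X\le\operatorname{Var}X'$. The relation is preserved when an independent log-concave variable is added to both.

## 3. Turnpike theory.

### 3.1. The value along the optimal path.

Put $V=v_\alpha(\emptyset)$, $V_n=v_{n,\alpha}(\emptyset)$, $m=\mathbb EV$ and $\gamma=\varepsilon m$. The action values $Q_a=r(\emptyset,a)+\alpha v_\alpha(a)$ are independent and identically distributed. Let $f$ be the density of $V-m$. Let $g$ and $G$ be the density and distribution function of $Q_1-m$, and set $w=G^{k-1}$. By (1),

$$f=kwg,\qquad g(z)=\int\varphi(z+\gamma-\alpha y)f(y)\,dy.\tag{2}$$

LEMMA 1.

(a) *$V$ and $Q_1$ are strongly log-concave with parameter $1/(1-\alpha^2)$. The function $\rho(z)=g(z)e^{(1-\alpha^2)(z+m)^2/2}$ is log-concave and non-decreasing.*

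(b) *$c\le\gamma\le\bar c$.*

(c) *Each $V_n$ is less dispersed than $V$. For $X=V$ and for $X=V_n$, we have $\mathbb P(|X-\mathbb EX|>y)\le Ce^{-cy}$.*

(d) *$g(z)\le Ce^{-c|z|}$. On $[-M,M]$, $g\ge c_M$ and $|(\log g)'|\le C_M$. For $0\le z\le1/\varepsilon$, $f(z)\ge ce^{-Cz}$.*

*Proof.* (a) The number $\tau=1/(1-\alpha^2)$ satisfies $1+\alpha^2\tau=\tau$. Taking the maximum of $k$ independent copies multiplies a log-concave density by a log-concave factor. By (F2) and induction, all finite horizon values and action values have parameter $\tau$, and so do their limits. In particular $\rho$ is log-concave.

If $\rho$ were not non-decreasing, it would decay exponentially at $+\infty$, and $Q_1$ would have a lighter right tail than the normal law with variance $\tau$. This is impossible, because $Q_1$ is at least the reward of a fixed path, which has that law.

(b) By (1), $\gamma=\mathbb E\max_a\{r(\emptyset,a)+\alpha(v_\alpha(a)-m)\}$. Jensen's inequality gives
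$$\gamma\ge\mathbb E\max_ar(\emptyset,a)\ge c,\qquad \gamma\ge\tfrac\alpha2\,\mathbb E|v_\alpha(1)-v_\alpha(2)|.$$
Along any path, $\sum_t\alpha^tr_t=\varepsilon\sum_{t\ge1}\alpha^{t-1}(r_0+\dots+r_{t-1})$. The largest of the $k^t$ sums in parentheses has mean at most $\bar ct$. Hence $m\le\bar c/\varepsilon$.

(c) The second inequality displayed in (b), together with (F1), gives $\operatorname{Var}V\le C$. The constant $V_0$ is less dispersed than $V$. This relation survives multiplication by $\alpha$, addition of a normal reward, and taking the maximum of $k$ copies. The last operation only reparametrizes both quantile functions. Now apply (F3) and (F1).

(d) The first two claims follow from (2), (b) and (c). Since $\rho$ is non-decreasing, $(\log g)'(z)\ge-(1-\alpha^2)(z+m)\ge-C$ for $z\le1/\varepsilon$. This gives the last claim. ∎

For fixed $\alpha$, the optimal path $x_0=\emptyset,x_1,\dots$ is almost surely unique. Define
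$$Y_t=v_\alpha(x_t)-m .$$
The reward earned in period $t$ is then $r_t=\gamma+Y_t-\alpha Y_{t+1}$. Let $\kappa$ be the centered normal density with variance $1/\alpha$, and put
$$b(z)=\frac{\sqrt\alpha}{k}\,e^{\varepsilon^2(z+m)^2/2},\qquad \chi(z)\propto g(z)e^{\alpha\varepsilon(z+m)^2/2},\qquad \pi=wb\chi^2 .$$
We have $b\chi^2\propto g\rho$ and $\pi\propto f\rho$. By Lemma 1(a), the functions $\chi$, $b\chi^2$ and $\pi$ are log-concave, and $\pi$ is integrable. We normalize $\chi$ so that $\pi$ is a probability density.

LEMMA 2. *The sequence $(Y_t)$ is a Markov chain with initial density $f$ and transition density*
$$p(z,y)=\frac{\varphi(z+\gamma-\alpha y)f(y)}{g(z)}=\frac{\kappa(z-y)\,w(y)\chi(y)}{b(z)\chi(z)}.\tag{3}$$

(a) *Its transition operator $P$ is self-adjoint and positive semidefinite on $L^2(\pi)$. The stationary chain has log-concave finite-dimensional distributions.*

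(b) *$\operatorname{Var}_z(Y_1)\le1$ and $|(Ph)'(z)|^2\le\operatorname{Var}_zh(Y_1)$.*

(c) *Chains started at $z\le z'$ can be coupled so that they stay ordered and their expected distance never exceeds $z'-z$. For the chain started from $f$, we have $Y_t\le_{st}\pi$ for all $t$.*

*Proof.* Given $Y_0=z$, the reward and subtree of the optimal action are distributed as those of action 1 given $Q_1-m=z$. This conditioning involves the subtree only through its value. That proves the Markov property and the first formula in (3). The second follows from the identity
$$(u-\alpha v)^2=\alpha(u-v)^2+\varepsilon u^2-\alpha\varepsilon v^2,\qquad u=z+m,\quad v=y+m .$$

(a) The stationary density of $(Y_0,\dots,Y_t)$ is
$$(w\chi)(y_0)\,(w\chi)(y_t)\prod_{i=1}^{t-1}\frac{w(y_i)}{b(y_i)}\prod_{i=1}^t\kappa(y_i-y_{i-1}).$$
All factors are log-concave. For $t=1$ this is a symmetric positive definite kernel.

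(b) The density $p(z,\cdot)$ is strongly log-concave with parameter 1. Differentiation gives $(Ph)'(z)=\alpha\operatorname{Cov}_z(h(Y_1),Y_1)$. Apply (F2) and the Cauchy–Schwarz inequality.

(c) The same formula shows that $P$ preserves non-decreasing functions and 1-Lipschitz functions. The quantile coupling therefore has the stated properties. Finally, $f\le_{st}\pi$ because $\pi/f\propto\rho$ is non-decreasing. ∎

Let $\mu$ and $\ell$ be the mean and standard deviation of $\pi$. Let $\bar r=\gamma+\varepsilon\mu$ be the stationary mean reward. The next result identifies the scales of the chain.

PROPOSITION 1.

(a) *$cL\le\ell\le CL$, $|\mu|\le CL$, and $\pi((-\infty,0])\le CL^{-2}$.*

(b) *$cL^{-2}\le\bar c-\bar r\le CL^{-2}$.*

(c) *If $h$ has mean zero under $\pi$, then $\|P^th\|_\pi\le e^{-ct/L^2}\|h\|_\pi$.*

*Proof.* Write $b(z)=\exp(-\lambda+\varepsilon\gamma z+\varepsilon^2z^2/2)$. Since $\gamma\le\bar c$, we have $\lambda\ge0$. Substituting $h=\theta/(w\chi)$ in $\langle h,Ph\rangle_\pi\le\|h\|_\pi^2$ gives
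$$\langle\theta,\kappa*\theta\rangle\le\int\theta^2\,b/w .\tag{4}$$
Here and below, unmarked norms and inner products refer to Lebesgue measure. For $\theta_0=w\chi$, both sides of (4) equal 1. We also have
$$\|\theta\|^2-\langle\theta,\kappa*\theta\rangle=\tfrac12\int\kappa(\xi)\,\|\theta-\theta(\cdot+\xi)\|^2d\xi .\tag{5}$$

Take for $\theta$ a tent function on $[L,2L]$. By (5), the left side of (4) is at least $(1-CL^{-2})\|\theta\|^2$. Since $\varepsilon L=L^{-2}$ and $w(L)\ge1-Ce^{-cL}$, the right side is at most $e^{-\lambda+CL^{-2}}\|\theta\|^2$. Hence $\lambda\le CL^{-2}$.

Next put $\zeta=e^{-\lambda}w/b$. For $z\ge0$ we have $\zeta(z)\le e^{-\varepsilon\gamma z}$. For $z\le0$, Lemma 1(d) gives $\zeta(z)\le G(z)e^{\varepsilon\gamma|z|}\le1-c$. By (5),
$$1\le\|\theta_0\|^2=e^\lambda\,\mathbb E_\pi\zeta ,$$
so $\mathbb E_\pi(1-\zeta)\le CL^{-2}$. It follows that $\pi((-\infty,0])\le CL^{-2}$ and that $\pi([0,CL])\ge1/2$ for a suitable $C$. By (F1), $\ell\le CL$ and $|\mu|\le CL$.

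Let $\delta=\|\theta_0\|^2-1$, so that $\delta\le e^\lambda-1\le CL^{-2}$. By (5), some $\xi\in[1,2]$ satisfies $\|\theta_0-\theta_0(\cdot+\xi)\|\le C\sqrt\delta$. Since $\theta_0^2\le2\pi$, the function $\theta_0^2$ has mass at most $0.02$ outside $[\mu-10\ell,\mu+10\ell]$ and at least $0.98$ inside. For $j=\lfloor20\ell\rfloor+1$, the triangle inequality now yields
$$\tfrac12\le\|\theta_0-\theta_0(\cdot+j\xi)\|\le Cj\sqrt\delta .$$
This proves $\ell\ge cL$, which completes (a). It also proves $\delta\ge cL^{-2}$.

For (b), the bound on $\lambda$ gives $\gamma\ge\bar c-CL^{-2}$, and $|\varepsilon\mu|\le CL^{-2}$. In the other direction, $\varepsilon(Y+m)=\bar r+\varepsilon(Y-\mu)$, so (F1) gives
$$1+cL^{-2}\le\|\theta_0\|^2\le\mathbb E_\pi[1/b]\le\frac{k\,e^{-\bar r^2/2}}{\sqrt\alpha}\,\mathbb E_\pi e^{-\bar r\varepsilon(Y-\mu)}\le ke^{-\bar r^2/2}(1+C\varepsilon).$$
Thus $\bar r\le\bar c-cL^{-2}$.

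For (c), let $h$ be bounded with mean zero. By (F1) and Lemma 2(b),
$$\|Ph\|_\pi^2\le12\ell^2\|(Ph)'\|_\pi^2\le12\ell^2\big(\|h\|_\pi^2-\|Ph\|_\pi^2\big).$$
Rearrange, iterate, and extend to $L^2(\pi)$ by density. ∎

Part (c) parallels the convergence bound for the proximal sampler in Chen et al. (2022). The proposition says that the optimal path settles among states whose values exceed the average by order $L$. Two further lemmas show that it nevertheless returns to average states on the time scale $1/\varepsilon$.

LEMMA 3. *We have $\chi\ge c_M\sqrt\varepsilon$ on $[-M,M]$. In particular, $\pi([-1,0])\ge c\varepsilon$.*

*Proof.* Differentiating (2) gives $(\log g)'(z)=-\mathbb E_z[z+\gamma-\alpha Y_1]$, whose $\pi$-mean is $-\bar r$. Inserting this in $\mathbb E_\pi(\log\pi)'=0$ gives
$$(k-1)\,\mathbb E_\pi[g/G]=2\bar r-(1+\alpha)\bar r=\varepsilon\bar r .$$
With $\psi=b\chi^2$, it follows that
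$$\int g\psi\ge c\varepsilon.\tag{6}$$

Fix $s>0$ so small that $\int g(z)e^{3s|z|}dz\le C$. We claim that $(\log\chi)'(K)\le s$ for a large constant $K$.

Choose $R$ with $\int_{-R}^R\kappa(\xi)\cosh(s\xi)\,d\xi\ge1+s^2/4$. If the claim fails, then $(\log\chi)'$ is monotone on $[0,K]$ with values in $[s,C]$. So it varies by at most $CR/K$ on some interval $[z-R,z+R]\subset[K/2,K]$. Since $p(z,\cdot)$ integrates to 1, formula (3) gives
$$b(z)\ge w(K/2)\,e^{-CR^2/K}(1+s^2/4)\ge1+s^2/8$$
for large $K$. But $b(z)\le1+C_K\varepsilon$. This contradiction proves the claim.

Hence $(\log\psi)'(K)\le3s$. If this derivative is non-negative, log-concavity gives $\psi(z)\le\psi(K)e^{3s|z|}$ for all $z$, and (6) gives $\psi(K)\ge c\varepsilon$. If it is negative, then $\psi(K)\ge\sup_{z\ge K}\pi(z)\ge c/L$ by Proposition 1(a). In both cases $\chi(K)\ge c\sqrt\varepsilon$. Finally, $(\log\chi)'$ is bounded on bounded intervals by Lemma 1(d). ∎

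LEMMA 4. *For each $\eta>0$ there is an $A$ such that, for small $\varepsilon$ and every $n$,*
$$\mathbb P\big(Y_t>0\text{ for all }t\in[n,n+A/\varepsilon]\big)\le\eta .$$

*Proof.* Fix $M$, let $0<z\le ML$, and put $t_0=\lceil L^2\rceil$. Let $X$ be the random walk from $z$ with step density $\kappa$. For either process, let $\tau$ be the first entrance time to $(-\infty,0]$. By (3),
$$\mathbb P_z(\tau\le t_0)=\mathbb E\Big[\frac{\chi(X_\tau)}{\chi(z)}\prod_{t=1}^\tau\frac{w(X_t)}{b(X_{t-1})};\ \tau\le t_0\Big].\tag{7}$$
We use three properties of the walk.

- By Donsker's theorem, with probability at least $c_M$ we have $\tau\le t_0$ and $\max_{t\le\tau}X_t\le(M+1)L$. On this event $\prod_t b(X_{t-1})\le C_M$.
- The overshoot $-X_\tau$ is stochastically smaller than the absolute value of one step.
- By the gambler's ruin estimate (Lawler and Limic (2010), Section 5.1), the expected number of visits to $[j,j+1]$ before $\tau$ is at most $C(j+1)$. Since $-\log w(y)\le Ce^{-cy}$ for $y\ge0$, the sum $-\sum_{t<\tau}\log w(X_t)$ has mean at most $C$.

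By Markov's inequality, there is an event of probability at least $c_M$ on which $\tau\le t_0$, $X_\tau\ge-C_M$, and the product in (7) is at least $c_M$. Moreover $\chi(z)^2\le C\pi(z)\le C/L$. Lemma 3 therefore gives
$$\mathbb P_z(\tau\le t_0)\ge c_M\sqrt{\varepsilon L}=c_M/L .$$

The interval in the statement contains $J\ge AL/2$ consecutive blocks of length $t_0$. By Lemma 2(c), each block starts above $ML$ with probability at most $C/M$. So at least half of the blocks start at or below $ML$, except with probability $2C/M$. By the Markov property, the probability in the statement is at most $2C/M+(1-c_M/L)^{J/2}$. Choose $M$ large, and then $A$. ∎

Our last preparation concerns weighted sums. Let $(Y_t^*)$ denote the stationary chain.

LEMMA 5.

(a) *$\mathbb E(Y_1^*-Y_0^*)^2\le2$. If $|a_t|\le\alpha^t$, then $\operatorname{Var}\sum_ta_tY_t^*\le CL^7$. For $a_t=\alpha^t$, this variance is at least $cL^7$.*

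(b) *The chain started at $z$ can be coupled with $Y^*$ so that $\mathbb E|Y_t-Y_t^*|\le|z|+2$ for $t\ge CL^2\Lambda$, and*
$$\sum_t\alpha^t\,\mathbb E|Y_t-Y_t^*|\le CL^3(\Lambda+|z|).$$

*Proof.* (a) By Lemma 2(a), $R_j=\operatorname{Cov}(Y_0^*,Y_j^*)$ is the $j$th moment of a measure of mass $\ell^2$ on $[0,1]$. Hence
$$\ell^2-R_1\le\ell^2-R_2=\mathbb E\operatorname{Var}(Y_1^*\mid Y_0^*)\le1,$$
which is the first claim. Jensen's inequality and Proposition 1(c) give
$$\ell^2(1-\ell^{-2})^j\le R_j\le\ell^2e^{-cj/L^2}.$$
Thus $\sum_{s,t}\alpha^{s+t}R_{|s-t|}$ has order $L^4/\varepsilon=L^7$.

(b) Let $e_t(z)=\mathbb E_zY_t$, a 1-Lipschitz function. Under the ordered coupling,
$$\mathbb E|Y_t-Y_t^*|=\int|e_t(z)-e_t(y)|\,\pi(y)\,dy\le|z|+CL .$$
We also have $\|e_t-\mu\|_\pi\le CLe^{-ct/L^2}$. By Lemma 3, some $z_0\in[-1,0]$ satisfies $|e_t(z_0)-\mu|\le CL\varepsilon^{-1/2}e^{-ct/L^2}$. So the integral is at most $|z|+2$ once $t\ge CL^2\Lambda$. Summing the two bounds completes the proof. ∎

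### 3.2. Turnpike integers at a fixed discount factor.

Define the *end effect* of horizon $n$ by
$$D_n=V-V_n-\alpha^nm .$$
Truncating the optimal path after $n$ steps shows that
$$D_n\le\alpha^nY_n.\tag{8}$$
By Lemma 4, the end effect is therefore non-positive from time to time. At any given long horizon, however, it is usually positive and of order $\alpha^n\Lambda$.

LEMMA 6.

(a) *$\mathbb E\sup_{j\ge n}|D_j|\le C\alpha^n\Lambda$ for all $n\ge0$.*

(b) *There is a $c_1>0$ such that $\mathbb P(D_n\le c_1\alpha^n\Lambda)\le C\varepsilon^{1/12}$ for all $n\ge1/\varepsilon$.*

*Proof.* We first show that
$$\mathbb ED_n\le C\alpha^n\Lambda.\tag{9}$$
Put $U_n=Y_0-D_n=V_n-(1-\alpha^n)m$. By (8) and Lemmas 2(c) and 3,
$$\mathbb P(U_n\ge Y_0)\ge\mathbb P(Y_n\le0)\ge c\varepsilon .$$
Both $U_n$ and $Y_0$ have exponential tails about their means. Hence $\mathbb ED_n=-\mathbb EU_n\le C\Lambda$ for every $n$. This proves (9) for $n\le n_0:=\lceil1/\varepsilon\rceil$.

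For larger $n$, choose $u$ with $\pi((u,\infty))=\varepsilon$. By Proposition 1(a) and (F1), $u\ge cL$ and $\mathbb E_\pi(Y-u)_+\le CL\varepsilon\le1$. Since $\pi/f$ is non-decreasing, $f$ conditioned on $(u,\infty)$ is stochastically smaller than $\pi$ so conditioned. Monotonicity of the chain and Proposition 1(c) then give
$$\mathbb P(Y_{n_0}\le0\mid Y_0>u)\ge\pi((-\infty,0])-\varepsilon^{-1/2}e^{-cL}\ge c\varepsilon .$$
Using (8) and the hazard rate bound in (F1), we obtain
$$\mathbb P(U_{n_0}>u)\ge c\varepsilon\,\mathbb P(Y_0>u)\ge\mathbb P(Y_0>u+C\Lambda).$$
So at the level where the quantile of $Y_0$ equals $u+C\Lambda$, the quantile of $U_{n_0}$ is at least $u$. By Lemma 1(c), the difference of the two quantiles is at most $C\Lambda$ at all lower levels too. Therefore $\min(Y_0,u)\le_{st}U_{n_0}+C\Lambda$, that is,
$$\min(V,m+u)\le_{st}V_{n_0}+\alpha^{n_0}m+C\Lambda.\tag{10}$$

Consider the $j$-period problem with terminal rewards. With terminal reward $v_{n_0,\alpha}$, its value is $V_{n_0+j}$. With terminal reward $\min(v_\alpha,m+u)$, its value is at least $V-\alpha^j(Y_j-u)_+$. In each case the terminal rewards are independent of one another and of the first $j$ levels. So (10) gives
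$$m-\alpha^j\le\mathbb EV_{n_0+j}+\alpha^j(\alpha^{n_0}m+C\Lambda).$$
As $\alpha^{n_0}\ge c$, this proves (9).

(a) Let $x^n$ be the endpoint of the optimal $n$-period path. Its subtree is a copy of the whole tree, independent of the first $n$ levels. Continuing optimally from $x^n$ gives
$$D_n\ge\alpha^n(v_\alpha(x^n)-m),\qquad D_{n+i}\le D_n-\alpha^nU_i(x^n),\tag{11}$$
where $U_i(x^n)$ is $U_i$ computed in that subtree.

The first inequality and Lemma 1(c) give
$$\mathbb E\sup_{j\ge n}(D_j)_-\le C\alpha^n\Lambda+\sum_{j\ge n}\alpha^j\,\mathbb E(|Y_0|-C\Lambda)_+\le C'\alpha^n\Lambda .$$
With (9), this yields $\mathbb E|D_n|\le C\alpha^n\Lambda$.

By the second inequality in (11), it remains to show that $\mathbb E\sup_{i\ge0}(-U_i)\le C\Lambda$. For $i\le\varepsilon^{-2}$, use $-\mathbb EU_i\le C\Lambda$, Lemma 1(c) and a union bound. For $i>\varepsilon^{-2}$, we have $|U_i|\le|Y_0|+\alpha^im+\sum_{t\ge i}\alpha^t\hat r_t$, and the supremum of the right side has bounded mean.

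(b) Put $y=c_1\Lambda$. Let $E$ be the event that every path avoiding $x^n$ earns at most $V_n+\alpha^n(m+y)$. Then $E$ contains $\{D_n\le\alpha^ny\}$ and is independent of $v_\alpha(x^n)$. If $E$ occurs and $v_\alpha(x^n)-m\in(y,y+1]$, the optimal path passes through $x^n$ and $Y_n\le y+1$. By Lemma 1(d),
$$\mathbb P(E)\le Ce^{Cy}\,\mathbb P(Y_n\le y+1).$$
Couple $Y$ with the chain started at 0, which dominates the chain started from $\pi$ conditioned on $(-\infty,0]$. Lemma 2(c), Markov's inequality, Proposition 1 and Lemma 3 give
$$\mathbb P(Y_n\le y+1)\le\frac{\mathbb E|Y_0|}{\sqrt L}+\pi((-\infty,2\sqrt L])+C\varepsilon^{-1/2}e^{-cL}\le C\varepsilon^{1/6}.$$
Choose $c_1$ so small that $e^{Cy}\le\varepsilon^{-1/12}$. ∎

We can now locate the turnpike integer to within a bounded number of effective horizons.

THEOREM 1. *For the tree with $k\ge2$ actions and independent standard normal rewards, and for all $\alpha$ close to 1 and all $n\ge1$,*
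$$\mathbb P(N(\alpha)>n)\le C\alpha^n\log\frac1{1-\alpha}.$$
*Moreover,*
$$\lim_{s\to\infty}\ \limsup_{\alpha\uparrow1}\ \mathbb P\Big(\Big|(1-\alpha)N(\alpha)-\log\log\frac1{1-\alpha}\Big|>s\Big)=0 .$$

*Proof.* Let $D_j^a$ be the end effect in the subtree at $a$. For horizon $j+1$, action $a$ has value
$$Q_a-\alpha D_j^a-\alpha^{j+1}m.\tag{12}$$
If $N(\alpha)>n$, then two of the $Q_a$ differ by at most $2\max_a\sup_{j\ge n-1}|D_j^a|$. Given the subtrees, each difference $Q_a-Q_{a'}$ has a bounded density. Lemma 6(a) now proves the first assertion, and with it the upper half of the second.

For the lower half, fix $\eta>0$, take $A$ from Lemma 4, and put $n=\lfloor(\log\Lambda-s)/\varepsilon\rfloor$. Let $\tau_a$ be the first time $t\ge n$ at which the chain of subtree $a$ is non-positive. Except with probability $k\eta$, all $\tau_a$ are at most $n+A/\varepsilon$. In that case $\alpha^{\tau_a+1}\Lambda\ge e^{s-A}/2$ for small $\varepsilon$.

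By (8), $D^a_{\tau_a}\le0$. The time $\tau_a$ is independent of the other subtrees. By Lemma 6(b), except with probability $C\varepsilon^{1/12}$, we have $D^{a'}_{\tau_a}>c_1\alpha^{\tau_a}\Lambda$ for all $a'\ne a$. If $s$ is large, then also $\max_aQ_a-\min_aQ_a<c_1e^{s-A}/2$, except with probability $\eta$.

When all these events occur, (12) shows that *every* action $a$ is the optimal first action for the horizon $\tau_a+1>n$. Only one action is optimal over the infinite horizon, so $N(\alpha)>n$. ∎

### 3.3. Turnpike integers near break points.

We now let the discount factor vary. The first result identifies the taboo set. It also shows that the degenerate points of Lewis and Paul (2019), where actions tie without changing places, do not occur at the root.

PROPOSITION 2. *Almost surely, the following are equivalent for every $\alpha\in[0,1)$: the optimal action at the root is not unique; $\alpha$ is a break point; $\alpha$ is taboo. Each compact subset of $[0,1)$ contains finitely many such points.*

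*Proof.* Actions 1 and 2 have equal value exactly when $r(\emptyset,1)$ equals
$$T(\alpha)=r(\emptyset,2)+\alpha\big(v_\alpha(2)-v_\alpha(1)\big).$$
Let $I\subset[0,1)$ be a measurable random set determined by the rewards other than $r(\emptyset,1)$. The area formula for Lipschitz functions (Evans and Gariepy (1992), Chapter 3) gives
$$\mathbb E\,\#\{\alpha\in I:Q_1(\alpha)=Q_2(\alpha)\}=\mathbb E\int_I\varphi(T(\alpha))\,|T'(\alpha)|\,d\alpha.\tag{13}$$
This is finite when $I$ is a fixed compact interval. It vanishes for each of the following choices of $I$:

- the set where $v_\alpha(1)$ or $v_\alpha(2)$ is not differentiable, or where $T'=0$;
- the set where $Q_2=Q_a$ for some $a\ge3$;
- the set where $T=T_n$ for some $n$, with $T_n$ the $n$-period analogue of $T$.

The last two sets are null by Fubini's theorem, because each fixed $\alpha>0$ belongs to them with probability zero. For the third set, take a level beyond the horizon and condition on everything except the average reward on that level of subtree 2. Then $T$ is strictly increasing in this normal variable, while $T_n$ does not depend on it.

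By symmetry the same holds for every pair of actions. The first two items show that every tie for the optimum is a break point. Suppose that $N\le n$ near such a point. The two actions are then $n$-period optimal on their respective sides, so by continuity they tie at the point itself in the $n$-period problem. The third item excludes this, so the point is taboo.

Conversely, if the optimal action at $\alpha$ is unique, locally uniform convergence of the values bounds $N$ near $\alpha$. ∎

THEOREM 2. *For the tree with $k\ge2$ actions and independent standard normal rewards, $\mathbb EB(\alpha)=\int_0^\alpha\iota(\beta)\,d\beta$ for a locally bounded function $\iota$. For almost every $\alpha$ close to 1,*
$$c(1-\alpha)^{-7/6}\le\iota(\alpha)\le C(1-\alpha)^{-7/6}.$$
*In particular, $\mathbb EB(\alpha)$ has exact order $(1-\alpha)^{-1/6}$.*

*Proof.* By (13) and Proposition 2,
$$\iota(\alpha)=\binom k2\,\mathbb E\big[\,\Xi\,|T'(\alpha)|\,\big],\qquad \Xi=\varphi(T(\alpha))\,\mathbf 1\{Q_2\ge Q_a\text{ for all }a\ge3\}.$$
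Wherever $V$ is differentiable, its derivative is that of the reward of an optimal path. Hence
$$\frac{d}{d\alpha}(\alpha V)=\sum_t(t+1)\alpha^tr_t=\sum_t\alpha^tv_\alpha(x_t)=\frac m\varepsilon+\sum_t\alpha^tY_t .$$
So $T'=W_2-W_1$, where $W_a$ is the sum $\sum_t\alpha^tY_t$ for subtree $a$.

Let $W_1^*$ and $W_2^*$ be the same sums for two independent stationary chains. Their difference is centered and log-concave, with variance of order $L^7$, by Lemmas 2(a) and 5(a). By (F1), $\mathbb E|W_2^*-W_1^*|$ has order $L^{7/2}$. Given the initial values $z_1,z_2$ of the two chains, Lemma 5(b) gives
$$\mathbb E\big[\,|T'|\ \big|\ z_1,z_2\big]=\mathbb E|W_2^*-W_1^*|+O\big(L^3(\Lambda+|z_1|+|z_2|)\big).$$

The weight $\Xi$ is bounded and depends on subtrees 1 and 2 only through $z_1,z_2$. Also $\mathbb E\,\Xi\ge c$, because $\mathbb E|T|\le C$ and the indicator equals 1 with probability at least $1/k$. Since $L^3\Lambda=o(L^{7/2})$, the density $\iota(\alpha)$ has order $L^{7/2}=\varepsilon^{-7/6}$. ∎

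A large mean could be caused by rare instances. The next theorem rules this out.

THEOREM 3. *In the setting of Theorem 2, for each $\eta>0$ there are constants $c_\eta,C_\eta>0$ such that, for all $\alpha$ close enough to 1,*
$$\mathbb P\big(c_\eta(1-\alpha)^{-1/6}\le B(\alpha)\le C_\eta(1-\alpha)^{-1/6}\big)\ge1-\eta .$$

*Proof.* The upper bound follows from Theorem 2 and Markov's inequality. For the lower bound we first find many discount factors with different optimal paths. A subscript $\beta$ marks a quantity computed at discount factor $\beta$.

By Proposition 1(b), we can fix a constant $A$ such that $\bar r_\beta$ differs by at least $L^{-2}$ between the endpoints of $I=[1-A\varepsilon,1-\varepsilon]$. The scales $\varepsilon$ and $L$ vary only by constant factors over $I$. Put $n=\lceil1/\varepsilon\rceil$ and $\omega_t=\min(t,n-t)/n$. Let $Z_\beta=\sum_{t<n}\omega_tr_t$, the sum being taken along the $\beta$-optimal path. Then
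$$Z_\beta=\bar r_\beta\sum_{t<n}\omega_t+\sum_{t=1}^n(\omega_t-\beta\omega_{t-1})(Y_t-\mu_\beta).$$
The coefficients in the last sum are at most $C\varepsilon\beta^t$ in absolute value. By Lemma 5, that sum has mean absolute value at most $C\varepsilon L^{7/2}=C\sqrt L$.

Since $\sum_t\omega_t\ge c/\varepsilon$, the mean $\mathbb EZ_\beta$ increases by at least $cL$ across $I$. It is continuous in $\beta$, because for each fixed $\beta$ the first $n$ optimal steps are almost surely locally constant. We can therefore choose $\beta_1<\dots<\beta_J$ in $I$ with
$$J\ge c\sqrt L=c\varepsilon^{-1/6},\qquad \mathbb EZ_{\beta_{i+1}}=\mathbb EZ_{\beta_i}+\sqrt L .$$

Write $X_i=v_{\beta_i}(\emptyset)-m_{\beta_i}$. We claim that for all $K,\eta'>0$ there is an integer $j$, independent of $\varepsilon$, such that every block of $j$ consecutive indices satisfies
$$\math``````
\mathbb P\big(\max\nolimits_{i\in\text{block}}X_i\le K\big)\le\eta'.\tag{14}$$

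Let $e_i$ be the state–action pair that the $\beta_i$-optimal path uses on level $n$. By Lemma 5, its reward $\gamma_{\beta_i}+Y_n-\beta_iY_{n+1}$ has mean absolute value at most $C$. Call $i$ *good* if
$$|Z_{\beta_i}-\mathbb EZ_{\beta_i}|\le M\sqrt L,\qquad X_i\ge-M,\qquad r(e_i)\le M .$$
Except with probability $C/M$, at least half of the block is good. Two good indices with the same pair $e_i$ have the same value of $Z$, so they differ by at most $2M$. The good indices then account for at least $j/(4M+2)$ distinct pairs.

Condition on all rewards off level $n$. For a pair $e$ on that level, let $y_e$ be the least value of $r(e)$ at which some path through $e$ earns at least $m_{\beta_i}-M$ at discount factor $\beta_i$, for some $i$ in the block. The numbers $y_e$ are determined by the conditioning. Every good $i$ has $e_i$ in the set
$$\mathcal E=\{e:\ y_e\le M,\ r(e)\ge y_e\}.$$
Condition further on $\mathcal E$. Its rewards are then independent normal variables conditioned to exceed their thresholds. Put $K'=(K+M+1)/(1-A\varepsilon)^n$, which stays bounded as $\varepsilon\to0$. Each of these rewards exceeds $y_e+K'$ with probability at least some $q=q(K,M)>0$. If one of them does, then some $X_i$ exceeds $K$. The left side of (14) is therefore at most $C/M+(1-q)^{j/(4M+2)}$. Choosing $M$ and then $j$ proves the claim.

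Apply (14) to the subtree at an action $a\in\{1,2\}$, and take the first index $i$ of the block with $X_i>K$. This index is independent of the other subtrees and of the root rewards. Except with probability $Ce^{-cK}$, the other subtrees have $X_i\le K/4$ and all root rewards lie in $[-K/8,K/8]$. Then $a$ is the unique optimal action at $\beta_i$.

If this happens for both actions, there is a break point strictly inside the interval spanned by the block. With $K$ large and $\eta'$ small, each block thus contains a break point with probability at least $1-\eta/4$. By Markov's inequality, with probability at least $1-\eta/2$, at least half of $\lfloor J/j\rfloor$ disjoint blocks contain one. ∎

### 3.4. Practical implications.

Theorem 2 gives a uniform turnpike theorem for this model. Suppose the discount factor is known to lie in $[\alpha,\alpha+\delta]$, where $\delta\le\varepsilon/2$. By compactness, one finite horizon serves the whole interval unless the interval contains a taboo point. That has probability at most $C\delta\varepsilon^{-7/6}$, so a relative precision of $o(\varepsilon^{1/6})$ in the interest rate suffices.

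On the other hand, the proof of Theorem 3 shows that no finite horizon serves all of $[1-A\varepsilon,1-\varepsilon]$, with probability tending to one.

## 4. The Blackwell interval and finite problems.

In a finite MDP, a single policy is optimal for all $\alpha$ near 1 (Blackwell (1962)). Countable counterexamples have long been known (Maitra (1965)). In our model the property fails at every state.

COROLLARY 1. *Almost surely, every state of the tree has infinitely many taboo points, accumulating at 1. No state has an action that is optimal for all $\alpha$ close to 1.*

*Proof.* The function $B$ is non-decreasing and tends to infinity in probability by Theorem 3, hence almost surely. By Proposition 2, the unique optimal action changes at each taboo point. Each of the countably many states is the root of a copy of the tree. ∎

Now let $\mathcal M_S$ be the MDP with states $1,\dots,S$ and $k$ actions per state. Each action has a standard normal reward and a uniformly chosen successor, all independent and fixed once drawn. Define $N_S(\alpha)$ as in Definition 1, with initial state 1. Let $B_S(\alpha)$ count the break points of that state in $[0,\alpha]$.

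THEOREM 4. *For each fixed $\alpha\in(0,1)$, the pair $(N_S(\alpha),B_S(\alpha))$ converges in distribution to $(N(\alpha),B(\alpha))$ as $S\to\infty$. Hence the conclusions of Theorems 1 and 3 hold for $\mathcal M_S$ when first $S\to\infty$ and then $\alpha\uparrow1$.*

*Proof.* Let $h=\lfloor\frac14\log_kS\rfloor$. With probability tending to one, all action sequences of length at most $h$ lead from state 1 to distinct states, and all rewards of $\mathcal M_S$ are at most $\log S$ in absolute value. Couple $\mathcal M_S$ with the tree so that their first $h$ levels agree whenever these states are distinct.

Fix $\alpha'\in(\alpha,1)$. The discounted rewards of an action sequence in the two models, and their derivatives in the discount factor, then differ by $o(1)$ in probability. This holds uniformly over sequences, horizons and discount factors in $[0,\alpha']$.

On the tree at $\alpha$, almost surely, the best first action leads by a positive margin for every horizon, and these margins have a positive limit. They are therefore bounded away from zero. So $N_S(\alpha)=N(\alpha)$ with probability tending to one.

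Likewise, with probability tending to one, $\mathcal M_S$ has no break point in $[0,\alpha]$ outside small neighborhoods of those of the tree. At a break point of the tree, the two tied action values are differentiable with different slopes, by the proof of Proposition 2. The space of action sequences is compact. Hence all nearly optimal sequences that begin with one of these actions, at nearby discount factors, have nearly that action's slope. The difference of the two action values in $\mathcal M_S$ is therefore strictly monotone on a small neighborhood, and it changes sign there exactly once. Thus $B_S(\alpha)=B(\alpha)$ with probability tending to one. ∎

## 5. Discussion and Conclusion.

Both laws come from the same picture of the optimal path. The value of the current state fluctuates on the scale $L=\varepsilon^{-1/3}$ and decorrelates in about $L^2$ periods. The sensitivity of an action's value to the discount factor adds up these fluctuations over $L^3$ periods. Its standard deviation therefore has order $L^{7/2}$, and this is the density of taboo points.

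On the time scale $1/\varepsilon$, the optimal path also passes through a state of only average value. A horizon that ends at such a moment favors the corresponding first action by an amount of order $\alpha^n\log(1/\varepsilon)$. The turnpike is reached once this advantage has fallen to order one, which explains the iterated logarithm.

Our proofs use normal rewards in an essential way, through the reversibility in Lemma 2. We have not proved that the exponents persist for other distributions, and we have not identified limiting constants or distributions. Theorem 4 takes its two limits in a fixed order. It would be useful to know how the taboo set of $\mathcal M_S$ behaves when $1-\alpha$ shrinks with $S$, and where its Blackwell interval begins.
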